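# Online Min-Max Optimization: From Cumulative to Instantaneous Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Vyas and Bullins bound the dynamic saddle point regret by $\tilde O(\sqrt{TV_T})$ for strongly convex-strongly concave games and by $\tilde O(d\sqrt{TV_T})$ for min-max exponentially concave games, provided the cumulative saddle point is known. We improve these rates to $T^{1/5}V_T^{4/5}$ and $T^{1/3}V_T^{2/3}$, up to factors polynomial in $d$ and $\log T$, using one subgradient per round. The second rate needs no curvature, and both exponents are optimal for this feedback. Answering their open question, we show that this regret can be linear if the cumulative saddle point is withheld. Our main theorem nevertheless attains both rates without it, in arbitrarily coupled nonsmooth games, against the saddle points of the individual rounds. We also beat the square-root rate for the full cumulative duality gap.

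## 1 Introduction

In online convex optimization (OCO), a learner facing changing losses $g_t$ is judged by the dynamic regret $\sum_t(g_t(z_t)-\min_z g_t(z))$. If the losses have total variation $V_T$ in the supremum norm, the optimal rates under noisy gradients are $T^{2/3}V_T^{1/3}$ for convex losses and $\sqrt{TV_T}$ for strongly convex losses [5].

Vyas and Bullins [17] bring this measure to online min-max optimization (OMMO). Let $f_t$ be convex-concave on $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$, and let $z'=(x',y')$ be a saddle point of $\sum_t f_t$. With $g_t'(x,y)=f_t(x,y')-f_t(x',y)$, they define
$$\text{DSP-Reg}_T=\sum_{t=1}^T\Big(g'_t(z_t)-\min_z g'_t(z)\Big),\qquad V_T=\sum_{t=2}^T\|g'_t-g'_{t-1}\|_\infty .$$
Adapting [19], they prove $\text{DSP-Reg}_T=O(\max\{\log T,\sqrt{TV_T\log T}\})$ under strong convexity-strong concavity. They obtain $d$ times this bound for *min-max EC* functions, those for which $e^{-\alpha f_t}$ is concave in $x$ and $e^{\alpha f_t}$ is concave in $y$. Their algorithm takes $z'$ as an input, and they ask whether this can be avoided.

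Faster rates are known with more feedback or more structure. If each function is revealed in full, $O(1+V_T)$ is attainable in OCO [10, 21], with an analogous bound for games [14]. First-order methods have been analyzed for bilinear and smooth games [1, 16, 20]. For curved losses, the rate $T^{1/3}P_T^{2/3}$ in the comparator path length $P_T$ is well studied [3, 12, 18]. It does not help here, since even strong convexity only gives $P_T=O(\sqrt{TV_T})$. We know of no earlier bound below $\sqrt{TV_T}$ for general nonsmooth functions with one subgradient per round, which is the protocol set out in [17].

### 1.1 Our contributions

**Dynamic performance measures in OMMO.** We study the regret $\text{ISP-Reg}_T$ against the instantaneous saddle points. It equals $\text{DSP-Reg}_T$ in separable games, and bounds on it yield bounds on $\text{DSP-Reg}_T$ whenever $z'$ is given. The table omits logarithms and additive terms polynomial in $d$, and $V$ bounds the relevant variation.

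| Measure | Needs $z'$ | Strongly convex-strongly concave | Min-max EC | Convex-concave |
|---|---|---|---|---|
| DSP-Reg, [17] | yes | $\sqrt{TV}$ | $T^{1/2}(d^2V)^{1/2}$ | none |
| DSP-Reg, Corollary 3.2 | yes | $T^{1/5}(d^2V)^{4/5}$ | $T^{1/3}(d^2V)^{2/3}$ | $T^{1/3}(d^2V)^{2/3}$ |
| ISP-Reg, Theorem 3.1 | no | $T^{1/5}(d^2V)^{4/5}$ | $T^{1/3}(d^2V)^{2/3}$ | $T^{1/3}(d^2V)^{2/3}$ |

Up to logarithms, the min-max EC bound improves on [17] whenever theirs is below $T$. The strongly convex-strongly concave bound trades a polynomial factor in $d$ for a better exponent. Theorem 3.3 gives matching lower bounds in dimension $O(\log T)$, and Theorem 3.4 answers the open question negatively.

**Time-varying zero-sum games.** For the cumulative duality gap we obtain $T^{2/5}(d^2V)^{3/5}$ in all Lipschitz convex-concave games. Under strong convexity-strong concavity and bounded coupling we obtain the optimal exponent $1/5$ (Theorem 4.1). Theorem 4.2 treats unknown variation.

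**Techniques.** We build on the center-of-gravity method, Grünbaum's inequality [9] and accuracy certificates [8, 15]. Querying between a trusted point and a candidate appears in in-out separation [4] and anytime online-to-batch conversion [7]. Approaching an unknown threshold in small steps appears in posted pricing [11]. Our task is to control the loss of every query in a drifting game, where there is no objective to descend on.

## 2 Preliminaries

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are compact and convex with nonempty interior, and $\operatorname{diam}\mathcal Z\le D$. Each $f_t$ is $L_0$-Lipschitz in each argument and $\lambda$-strongly convex-strongly concave for a known $\lambda\ge0$. The case $\lambda=0$ is the convex-concave class, which contains min-max EC.

We rescale so that $D=1$ and $L_0=1/2$, and take $T\ge2$. The notation $\tilde O$ hides powers of $\log T$ and constants depending on $L_0,D,\lambda$. For $z=(x,y)$ and $u=(u_x,u_y)$, put
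$$\psi_t(z,u)=f_t(x,u_y)-f_t(u_x,y),\qquad g_t^*(z)=\max_{u\in\mathcal Z}\psi_t(z,u).$$
The function $\psi_t$ is antisymmetric, convex in $z$, and $1$-Lipschitz in each argument. The duality gap $g_t^*$ is convex and $1$-Lipschitz, with values in $[0,1]$.

**Definition 2.1.** With $\mathcal Z_t^*$ the set of saddle points of $f_t$, let
$$\text{ISP-Reg}_T=\sum_{t=1}^T\max_{u\in\mathcal Z_t^*}\psi_t(z_t,u),\qquad \text{Dual-Gap}_T=\sum_{t=1}^Tg_t^*(z_t).$$
The *variation* over rounds $s,\dots,s'$ is $\sum_{t=s+1}^{s'}\|\psi_t-\psi_{t-1}\|_\infty$, and $W_T$ is the variation over all rounds.

The first measure is the dynamic duality gap of [13] with saddle points as comparators. We have $V_T\le W_T\le2\sum_t\|f_t-f_{t-1}\|_\infty$. For *separable* games, $f_t(x,y)=h_{1,t}(x)-h_{2,t}(y)$, the measures DSP-Reg, ISP-Reg and Dual-Gap coincide.

### 2.1 The online min-max setting

In round $t$ the players jointly choose $z_t$. They then observe $F_t=(g_1,-g_2)$, where $g_1$ is a subgradient of $f_t(\cdot,y_t)$ at $x_t$ and $g_2$ is a supergradient of $f_t(x_t,\cdot)$ at $y_t$, both of norm at most $L_0$. Define
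$$\ell_t(u)=\langle F_t,z_t-u\rangle,\qquad q_t(u)=\ell_t(u)-\tfrac\lambda2\|u-z_t\|^2 .$$
Adding the strong convexity inequalities of the two players gives, for $z,u\in\mathcal Z$ and $u^*\in\mathcal Z_t^*$,
$$\psi_t(z_t,u)\le q_t(u)\le\ell_t(u),\qquad \psi_t(z,u^*)\ge\tfrac\lambda2\|z-u^*\|^2. \tag{1}$$
Throughout, $\varepsilon_0=T^{-2}$, $\Lambda=\lceil\log_2(2T^2)\rceil$ and $M=6d\Lambda$. We place no restriction on computation between rounds.

## 3 OMMO with One Subgradient per Round

### 3.1 Dynamic regret

An affine function $\ell$ *cuts* a convex body $P$ if
$$\operatorname{vol}(P\cap\{\ell\le0\})\ge e^{-2}\operatorname{vol}P.$$
Grünbaum's inequality [9] states that a closed halfspace containing the centroid $w$ of $P$ contains at least a $1/e$ fraction of its volume. Thus $\ell$ cuts $P$ whenever $\ell(w)\le0$.

> **Procedure Cut$(K,P,\varepsilon)$**, for convex bodies $K\subseteq P$.
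> 1. Let $w$ be the centroid of $P$. Obtain a round $i$ such that $\ell_i$ cuts $P$. Record it and replace $P$ by $P\cap\{\ell_i\ge0\}$.
> 2. Repeat until $\max_{u\in K}\min_i\ell_i(u)\le\varepsilon/2$, where $i$ ranges over the recorded rounds.
> 3. By the minimax theorem, some probability vector $p$ has $\sum_ip_i\ell_i\le\varepsilon/2$ on $K$. Return $\sum_ip_iz_i$.

At most $M$ rounds are recorded (Lemma A.1). The *direct* version obtains each cut by playing $w$, which may cost constant regret. Our algorithm instead approaches $w$ slowly from an anchor $a$.

> **Algorithm 1: Anchored Cutting Planes.** Input: $\lambda$, an integer $N\in[1,T]$, and the block length $\tau=MN$.
>
> Let $a$ be the output of the direct Cut$(\mathcal Z,\mathcal Z,\varepsilon_0)$, and set $\varepsilon=\varepsilon_0$. In each subsequent block of $\tau$ rounds:
> 1. Set $r=\min\{1,\sqrt{20\varepsilon/\lambda}\}$, with $r=1$ if $\lambda=0$.
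> 2. Run Cut$(\mathcal Z\cap B(a,r),\,\mathcal Z\cap B(a,2r),\,\varepsilon)$. Obtain each cut by a *walk*: play $a+\frac kN(w-a)$ for $k=1,\dots,N$, stopping as soon as $\ell_t$ cuts $P$.
> 3. After every round of this run, first test whether $q_t(a)<-2\varepsilon$. If so, *abort* the run.
> 4. Play $a$ for the rest of the block.
> 5. After an abort, double $\varepsilon$. Otherwise replace $a$ by the output of the run and $\varepsilon$ by $\max\{\varepsilon/2,\varepsilon_0\}$.

A walk ends by step $N$, where $\ell_t(w)=0$, so the run fits in its block. The key observation is that a subgradient which fails to cut must be nearly flat on $P$. Consequently only the last step of a walk can be expensive, and that step is short.

**Theorem 3.1.** *Under Assumption 1, for every $W\ge\max\{W_T,1/T\}$, Algorithm 1 satisfies*
$$\text{ISP-Reg}_T=\tilde O\Big(d+d^2NW+\min\Big\{\frac T{N^2},\sqrt{\frac{dTW}{\lambda N^3}}\Big\}\Big). \tag{2}$$
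*In particular:*

- *For convex-concave functions, $N=\lceil(T/(d^2W))^{1/3}\rceil$ gives $\tilde O\big(d+T^{1/3}(d^2W)^{2/3}\big)$.*
- *For $\lambda>0$, $N=\lceil(T/(d^2W))^{1/5}\rceil$ gives $\tilde O\big(d+T^{1/5}(d^2W)^{4/5}\big)$.*

The algorithm is deterministic, so the environment may choose $f_t$ after seeing $z_t$. The proof is in Appendix B.1.

**Corollary 3.2.** *Suppose that $z'$ and $V\ge\max\{V_T,1/T\}$ are given, and that one subgradient of $g_t'$ at $z_t$ is observed per round. Then one can achieve $\text{DSP-Reg}_T=\tilde O(d+T^{1/3}(d^2V)^{2/3})$, and $\tilde O(d+T^{1/5}(d^2V)^{4/5})$ if $\lambda>0$. For separable games $z'$ is not needed.*

*Proof.* Apply Theorem 3.1 to $\tilde f_t(x,y)=f_t(x,y')+f_t(x',y)$, which satisfies Assumption 1. Here $\tilde\psi_t(z,u)=g_t'(z)-g'_t(u)$. Its ISP-Reg is therefore the original DSP-Reg, and its variation is at most $2V_T$. For separable games, $\tilde f_t-f_t$ is constant. ∎

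### 3.2 Lower bounds

**Theorem 3.3.** *Let $T\ge64$, $1\le W\le T$ and $d\ge1+16\ln T$. Consider any randomized algorithm that knows $z'$ and $W$ and observes $f_t(z_t)$ and $F_t$. There are separable sequences with $V_T\le W_T\le W$ on which the expectations of DSP-Reg, ISP-Reg and Dual-Gap are*

- *$\Omega(T^{1/3}W^{2/3})$, with every $f_t$ min-max EC for $\alpha=1/2$;*
- *$\Omega(T^{1/5}W^{4/5})$, with every $f_t$ $2$-strongly convex-strongly concave.*

*In both cases $L_0\le2$ and $D\le3$. In the second, the domain depends on $T/W$.*

In coupled games, $z'$ cannot be dropped from Corollary 3.2 or from the theorem of [17].

**Theorem 3.4.** *Let $T$ be even. Consider any randomized algorithm that is not given $z'$, even one that sees $f_1,\dots,f_t$ before choosing $z_t$. There is a sequence of $1$-strongly convex-strongly concave, min-max EC quadratics on $[-1,1]^2$ with $V_T\le6$ and $\mathbb E\,\text{DSP-Reg}_T\ge T/4$.*

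Both proofs are in Appendix B.2.

## 4 Time-Varying Zero-Sum Games

The duality gap bounds both players' individual regrets, and it can be much larger than ISP-Reg. For $f=xy$ on $[-1,1]^2$, the latter is always zero. To control the gap, we check the points of a walk with small unilateral deviations.

> **Procedure Audit$(c,\rho)$**, for $c=(x,y)$ and $0<\rho\le1$.
> 1. Let $K=x+\rho(\mathcal X-x)$. Keeping $y$ fixed, run the direct Cut$(K,K,\varepsilon_0)$ in the first player's variable. Let $\bar x$ be its output.
> 2. Play $(x+2^{-j}(\bar x-x),\,y)$ for $j=1,\dots,\Lambda$.
> 3. Repeat both steps for the second player, keeping $x$ fixed.
> 4. Return $\Gamma=\max\{0,\max_t(-\ell_t(c))\}$, where $t$ ranges over these rounds.

> **Algorithm 2: Audited Cutting Planes.** Run Algorithm 1 with $\lambda=0$, $\tau=3M^2N^2$ and the following walk. For $k=1,\dots,N$, play $c_k=a+\frac kN(w-a)$ and run Audit$(c_k,\rho_k)$. Here $N^2\rho_k$ is the largest power of two dividing $k$. Stop at the first round, inside an audit or not, with $\ell_t(w)\le0$.

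Call $f$ *$\beta$-coupled* if, for all $x,\hat x,y,\hat y$,
$$|f(x,y)-f(x,\hat y)-f(\hat x,y)+f(\hat x,\hat y)|\le\beta\|x-\hat x\|\,\|y-\hat y\|.$$
This covers smooth functions, and also $h_1(x)+x^\top Ay-h_2(y)$ with nonsmooth $h_1,h_2$. We treat $\beta$ as a constant.

**Theorem 4.1.** *Let Assumption 1 hold, and let $W\ge\max\{W_T,1/T\}$.*

*(a) Algorithm 2 satisfies*
$$\text{Dual-Gap}_T=\tilde O(d^2+d^2N^2W+T/N^3). \tag{3}$$
*For $N=\lceil(T/(d^2W))^{1/5}\rceil$, this is $\tilde O(d^2+T^{2/5}(d^2W)^{3/5})$.*

*(b) If $\lambda>0$ and every $f_t$ is $\beta$-coupled, then $\text{Dual-Gap}_T\le(1+\beta^2/\lambda^2)\,\text{ISP-Reg}_T$. Hence Algorithm 1 achieves $\text{Dual-Gap}_T=\tilde O(d+T^{1/5}(d^2W)^{4/5})$.*

Random audits also remove the need to know the variation. Restarting after a failed random test is a familiar device in nonstationary bandits [2].

**Theorem 4.2.** *Let the sequence be fixed in advance, and let $W=1+W_T$. Up to factors polynomial in $d$ and $\log T$, randomized algorithms that do not know $W_T$ achieve expected Dual-Gap at most*

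1. *$T^{2/5}W^{3/5}$ for convex-concave games;*
2. *$T^{1/3}W^{2/3}$ for separable games;*
3. *$T^{1/5}W^{4/5}+T^{1/3}W^{1/2}$ for $\beta$-coupled games with $\lambda>0$.*

By the reduction in Corollary 3.2, items 2 and 3 also bound DSP-Reg when $z'$ is given and $V_T$ is not. This needs no assumption on the coupling. The proofs for this section are in Appendix C.

## 5 Conclusion

With one exact subgradient per round, the optimal exponents of $T$ for dynamic saddle point regret are $1/3$ and $1/5$, among bounds polynomial in $d$. They hold against the cumulative saddle point when it is given, and against instantaneous saddle points when it is not.

We have not determined the exponent for the duality gap of general coupled games, which lies between $1/3$ and $2/5$. We also leave open the optimal dependence on $d$, and whether Theorem 3.1 holds in full without a variation bound.

# Appendix

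## A Additional Lemmas

**Lemma A.1.** *If $\varepsilon\ge\varepsilon_0$ and the initial body $P_0$ has diameter at most $1$ and dimension at most $d$, then Cut records at most $M$ rounds.*

*Proof.* Suppose it has not stopped after $n$ cuts. Then some $u_0\in K$ has $\ell_i(u_0)>\varepsilon/2$ for all recorded $i$. No recorded $\ell_i$ is identically zero, so $\operatorname{vol}P\le(1-e^{-2})^n\operatorname{vol}P_0$. Each $\ell_i$ is $1$-Lipschitz, so $P$ contains $u_0+\frac{\varepsilon_0}2(P_0-u_0)$ and remains a convex body. Comparing volumes gives $n\le e^2d\ln(2T^2)\le M-1$. ∎

**Lemma A.2.** *Let $P\subset\mathbb R^d$ be a convex body with centroid $w$. If an affine function $\ell$ does not cut $P$, then $h=\ell(w)>0$ and $|\ell|\le18dh$ on $P$.*

*Proof.* Grünbaum's inequality gives $h>0$. Let $U$ be uniform on $P$. The function $G(s)=\Pr(\ell(U)\le h-s)$ is log-concave by the Brunn–Minkowski inequality. Since $G(0)\ge e^{-1}$ and $G(h)<e^{-2}$, we have $G(s)\le e^{-1-s/h}$ for $s\ge h$. As $\mathbb E\,\ell(U)=h$,
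$$\mathbb E(\ell(U)-h)_+=\mathbb E(h-\ell(U))_+=\int_0^\infty G(s)\,ds\le(1+e^{-2})h .$$
Let $b=\max_P\ell-h$. Shrink $P\cap\{\ell\ge h\}$ toward a maximizer of $\ell$ by the factor $d/(d+1)$. The image has relative volume at least $e^{-2}$, and $\ell-h\ge b/(d+1)$ on it. Hence $b\le(d+1)(e^2+1)h\le17dh$. The same argument bounds $h-\min_P\ell$. ∎

The next two lemmas apply to both algorithms. For block $j$, let $a_j,\varepsilon_j,r_j$ be the values in force. Let $\nu_j$ be the variation from the start of the block (or initial stage) that produced $a_j$ to the end of block $j$. Put $\delta_j=\varepsilon_j+\nu_j$.

**Lemma A.3.** *In every round $s$ of block $j$, $g_s^*(a_j)\le\delta_j$.*

*Proof.* Consider a completed run with parameters $a,\varepsilon,r$, and let $\bar q=\sum_ip_iq_i$. We claim that $\bar q\le\varepsilon/2$ on all of $\mathcal Z$. It holds on $K$ by (1), which settles the initial stage and the case $r=1$.

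Otherwise $\lambda r^2=20\varepsilon$. For $u\in\mathcal Z\setminus K$, put $\theta=r/(2\|u-a\|)<1/2$, so that $a+\theta(u-a)\in K$. The run did not abort, so $\bar q(a)\ge-2\varepsilon$. Strong concavity gives
$$\frac\varepsilon2\ge(1-\theta)\bar q(a)+\theta\bar q(u)+\frac\lambda2\theta(1-\theta)\|u-a\|^2\ge-2\varepsilon+\theta\bar q(u)+\frac{\lambda r^2}8 .$$
Thus $\bar q(u)\le0$, proving the claim.

For the run that produced $a_j$, we have $\varepsilon/2\le\varepsilon_j$. By convexity and (1),
$$\psi_s(a_j,u)\le\sum_ip_i\psi_s(z_i,u)\le\bar q(u)+\nu_j\le\delta_j.\qquad∎$$

**Lemma A.4.** *If $W\ge\max\{W_T,1/T\}$, then $\sum_j\delta_j\le12\Lambda W$.*

*Proof.* If block $j$ aborts in round $t$, then
$$2\varepsilon_j<-q_t(a_j)\le\psi_t(a_j,z_t)\le\min\{1,\delta_j\}.$$
Thus $\varepsilon_j<\nu_j$ and $\varepsilon_j<1/2$. The second inequality shows that an anchor serves at most $\Lambda$ blocks.

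An increment of variation in block $i$, counting the initial stage as block $0$, enters $\nu_j$ only if block $j$ uses the anchor of block $i$ or of block $i+1$. Hence $\sum_j\nu_j\le2\Lambda W$.

Whether or not block $j$ aborts, $\varepsilon_{j+1}\le\varepsilon_j/2+\varepsilon_0+2\nu_j$. There are at most $T$ blocks and $\varepsilon_1=\varepsilon_0$. Summing gives $\sum_j\varepsilon_j\le2/T+4\sum_j\nu_j$, and the lemma follows. ∎

## B Proofs for OMMO

### B.1 Dynamic regret proofs

Fix a block of Algorithm 1 and drop its index.

**Lemma B.1.** *Suppose round $t$ is step $k$ of a walk and produces neither a cut nor an abort. For every round $s$ of the block and every $u^*\in\mathcal Z_s^*$,*
$$\ell_t(u^*)\le144\,d\delta N/k .$$

*Proof.* We have $0=\ell_t(z_t)=(1-\frac kN)\ell_t(a)+\frac kN\ell_t(w)$ and $\ell_t(a)\ge-2\varepsilon$. So $\ell_t(w)\le2\varepsilon N/k$, and Lemma A.2 gives $|\ell_t|\le36d\varepsilon N/k$ on the current body $P$.

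Drift may have caused $u^*$ to be cut off, so we move it back into $P$. The run has not stopped, so some $u_0\in K$ has $\ell_i(u_0)>\varepsilon/2$ for all recorded $i$; take $u_0=a$ if there are none. Then $u_0\in P$. Put
$$\theta=\frac{\varepsilon}{2\delta},\qquad u=(1-\theta)u_0+\theta u^* .$$
By (1), $\ell_i(u^*)\ge\psi_s(z_i,u^*)-\nu\ge-\nu$. Therefore $\ell_i(u)\ge\varepsilon/2-\theta\delta=0$.

It remains to check that $u\in B(a,2r)$, which is automatic if $r=1$. If $r<1$, then (1) and Lemma A.3 give $\|u^*-a\|\le\sqrt{2\delta/\lambda}$. Hence $\|u-a\|\le r+\sqrt{\varepsilon/(2\lambda)}\le2r$.

Thus $u\in P$, and
$$\ell_t(u^*)=\frac{\ell_t(u)-(1-\theta)\ell_t(u_0)}\theta\le\frac{144\,d\delta N}k.\qquad∎$$

**Proof of Theorem 3.1.** By (1) and Lemma B.1, step $k$ of a walk costs at most $144d\delta N/k$, unless it is the last step.

Suppose the last step is round $t$ and has a predecessor in the walk. For $u^*\in\mathcal Z_t^*$, Lemma B.1 applied to that predecessor gives
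$$\psi_t(z_t,u^*)\le\psi_{t-1}(z_{t-1},u^*)+\nu+\frac{2r}N\le144d\delta N+\delta+\frac{2r}N .$$
Without a predecessor, the step costs at most $\delta+2r/N$ by Lemma A.3. Playing the anchor costs at most $\delta$.

A block has at most $M$ walks, so block $j$ costs at most $O(d\Lambda\tau\delta_j)+2Mr_j/N$. The initial stage costs at most $M$. There are at most $T/\tau$ blocks besides the last, so Cauchy–Schwarz and Lemma A.4 give
$$\sum_jr_j\le1+\min\Big\{\frac T\tau,\sqrt{\frac{240\Lambda TW}{\lambda\tau}}\Big\}.$$
Summing over blocks, with $\tau=MN$ and Lemma A.4, proves (2).

If $d^2W\le T$, the two stated rates follow by substitution. Otherwise they exceed the trivial bound $T$. ∎

### B.2 Lower bound proofs

The instances below have absolute constants $L_0$ and $D$, and we do not normalize them.

**Proof of Theorem 3.3.** *Construction.* Let $\tau\ge3$ be an integer with $J=\lfloor T/\tau\rfloor\ge4$. Split the rounds into intervals $I_1,\dots,I_J$ with lengths in $[\tau,2\tau]$. Let $\mathcal X$ be the unit ball of $\mathbb R^{d-1}$ and let $\mathcal Y=[-1,1]$.

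Fix unit vectors $v_1,\dots,v_J$ with pairwise inner products at most $1/2$. They exist by a union bound, since a random pair fails with probability at most $e^{-(d-1)/8}\le T^{-2}$. The caps $C_j=\{x\in\mathcal X:\langle v_j,x\rangle>0.9\}$ are disjoint, because $\|v_i+v_j\|\le\sqrt3<1.8$.

Draw $b_1,\dots,b_J$ independently and uniformly from $[0.9,1]$. For $t\in I_j$, set
$$\omega(x)=\sum_i(\langle v_i,x\rangle-b_i)_+,\qquad h_t(x)=-\ln(1-\omega(x))+\tau^{-2}\|x-v_j\|^2,$$
and $f_t(x,y)=h_t(x)-y^2/2$. The oracle takes the derivative of $(\cdot)_+$ at zero to be zero.

Since the caps are disjoint, $\omega$ is $1$-Lipschitz and at most $0.1$. So $f_t$ is $2$-Lipschitz in each argument and $2\tau^{-2}$-strongly convex-strongly concave. The function $e^{-h_t/2}$ is concave, being the geometric mean of the positive concave functions $1-\omega$ and $e^{-\tau^{-2}\|x-v_j\|^2}$. Also $e^{-y^2/4}$ is concave on $\mathcal Y$. Hence $f_t$ is min-max EC with $\alpha=1/2$.

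Each switch changes $\psi_t$ by at most $8\tau^{-2}$, so $W_T\le8T/\tau^3$. The point $\bar v=\sum_j|I_j|v_j/T$ has weights at most $1/2$, so $\|\bar v\|^2\le3/4$ and $\bar v$ lies in no cap. Thus $z'=(\bar v,0)$, which reveals nothing about the $b_j$.

*Splitting the regret.* For $t\in I_j$ and $s_t=\langle v_j,x_t\rangle$, comparison with $b_jv_j$ gives
$$\begin{aligned}h_t(x_t)-\min h_t&\ge\omega(x_t)+\tau^{-2}\big((1-s_t)^2-(1-b_j)^2\big)\\&\ge\tfrac12\omega(x_t)+\tau^{-2}\big((1-s_t)^2-(1-b_j)^2\big)_+ .\end{aligned}$$
The second step holds because the bracket is at least $-0.2\,\omega(x_t)$. The regret is therefore at least $\sum_jA_j$, where
$$A_j=\frac12\sum_{t=1}^T(\langle v_j,x_t\rangle-b_j)_++\tau^{-2}\sum_{t\in I_j}\big((1-s_t)^2-(1-b_j)^2\big)_+ .$$
Let $n_j$ count all visits to $C_j$, so that $\sum_jn_j\le T$. With $\mu=(400\tau)^{-2}$, we claim that
$$\mathbb E[A_j+\mu n_j]\ge\frac1{4000\tau}. \tag{4}$$

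*Proof of (4).* Condition on the algorithm's randomness and on all $b_i$ with $i\ne j$. Call the run with $b_j=1$ the reference run. The true actions agree with it up to and including the first round with $\langle v_j,x_t\rangle>b_j$.

Suppose the reference run never has $\langle v_j,x_t\rangle>0.95$. With probability $1/4$ we have $b_j\ge0.975$. The two runs then coincide and $A_j\ge1/(1000\tau)$, which gives (4).

Otherwise, let $n$ count its visits to $C_j$ up to and including the first such round. With probability $1/2$ we have $b_j\ge0.95$, and then $n_j\ge n$. The values $\langle v_j,x_t\rangle$ at the first $n-1$ visits split $[0.9,0.95]$ into at most $n$ intervals, of lengths $l_i$. If $b_j$ lies inside one of them, the first value to exceed $b_j$ is at least its right endpoint. Hence
$$\mathbb EA_j\ge\frac12\cdot10\sum_i\frac{l_i^2}2\ge\frac1{160n}.$$
Finally, $\frac1{160n}+\frac{\mu n}2\ge\sqrt\mu/10$, which gives (4).

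*Conclusion.* Summing (4), the expected regret is at least $J/(4000\tau)-\mu T\ge10^{-4}T/\tau^2$. Some fixed choice of the $b_j$ attains this bound. Taking $\tau=\lceil3(T/W)^{1/3}\rceil$ proves the first statement.

For the second, use $\tau^{-2}f_t(\tau^2z)$ on $\tau^{-2}\mathcal Z$. This preserves the Lipschitz constant and makes the strong convexity parameter $2$. The variation is now at most $8T/\tau^5$ and the regret at least $10^{-4}T/\tau^4$. Take $\tau=\lceil3(T/W)^{1/5}\rceil$. ∎

**Proof of Theorem 3.4.** We use two sequences with a common first half, as in [6]. Let $f(x,y)=x^2/2+xy-y^2/2$, and let $\sigma$ be a uniform sign. Set $f_t=f$ for $t\le T/2$ and $f_t=f-2\sigma(x+y)$ afterwards. All partial derivatives are bounded by $4$, so these functions are min-max EC with $\alpha=1/16$.

The cumulative saddle point is $(\sigma,0)$. The single change in $g'_t$ is $2\sigma(\sigma+y-x)$, so $V_T\le6$. For $t\le T/2$,
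$$g_t'(z_t)-\min g_t'=\tfrac12x_t^2+\tfrac12(y_t-\sigma)^2 .$$
This has expectation at least $1/2$, because $z_t$ is independent of $\sigma$. The later terms are nonnegative, so one of the two signs gives expected regret at least $T/4$. ∎

## C Proofs for Time-Varying Games

### C.1 Proofs for the duality gap

**Lemma C.1.** *Audit$(c,\rho)$ takes at most $2(M+\Lambda)<3M$ rounds and plays within distance $\rho$ of $c$. If $\|\psi_t-\psi_s\|_\infty\le\nu$ for all its rounds $t$, then*
$$\frac{\rho\,g_s^*(c)}{4\Lambda}-\nu-\varepsilon_0\le\Gamma\le g_s^*(c)+\nu .$$

*Proof.* The first sentence follows from Lemma A.1 and the construction. The upper bound follows from $-\ell_t(c)\le\psi_t(c,z_t)$.

For the lower bound, let $h=f_s(\cdot,y)$. In the first player's rounds, (1) gives
$$h(x_t)-h(\xi)\le\ell_t(\xi,y)+\nu\qquad\text{for all }\xi\in\mathcal X. \tag{5}$$
Averaging with the weights of Cut gives $h(\bar x)-\min_Kh\le\varepsilon_0/2+\nu$.

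Let $\xi_j=x+2^{-j}(\bar x-x)$. The point $\xi_j$ is the midpoint of $x$ and $\xi_{j-1}$. So in the round that plays it, $\ell_t(\xi_{j-1},y)=-\ell_t(c)\le\Gamma$, and (5) gives $h(\xi_j)-h(\xi_{j-1})\le\Gamma+\nu$. Also $h(x)-h(\xi_\Lambda)\le2^{-\Lambda}\le\varepsilon_0/2$. By convexity and telescoping,
$$\rho\big(h(x)-\min_{\mathcal X}h\big)\le h(x)-\min_Kh\le2\Lambda(\Gamma+\nu+\varepsilon_0).$$
Adding the same bound for the second player completes the proof. ∎

**Proof of Theorem 4.1(a).** Each step of a walk takes at most $3M$ rounds, so the run fits in its block. Fix a walk, let $s$ be the first round of its block, and set $\phi(k)=g_s^*(c_k)$ with $c_0=a$. Then $\phi$ is convex, and $\phi(0)\le\delta$ by Lemma A.3.

Let $k^*$ be the last step begun. Every round of an earlier step has $\ell_t(a)\ge-2\varepsilon$ and $\ell_t(w)>0$. Since $c_k$ lies between $a$ and $w$, the audit at that step returns $\Gamma\le2\varepsilon$. Lemma C.1 gives
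$$\phi(k)\le12\Lambda\delta/\rho_k\qquad(1\le k<k^*).$$
Among $k,\dots,k^*-1$, some index $k'$ is divisible by a power of two exceeding $(k^*-k)/2$. By convexity,
$$\phi(k)\le\max\{\phi(0),\phi(k')\}\le\frac{24\Lambda\delta N^2}{k^*-k}.$$
Moreover, $\phi(k^*)\le\phi(k^*-1)+1/N$ and $\sum_{k\le N}\rho_k\le\Lambda/N$.

A round of step $k$ has gap at most $\phi(k)+\rho_k+\nu$. So a walk costs $O(M\Lambda^2\delta N^2+M\Lambda/N)$. Including the rounds spent at the anchor, block $j$ costs $O(\Lambda^2\tau\delta_j+M^2\Lambda/N)$.

Sum over at most $1+T/\tau$ blocks, apply Lemma A.4, and add $M$ for the initial stage. This proves (3). The tuning is as in Theorem 3.1. ∎

**Proof of Theorem 4.1(b).** Let $u^*=(x^*,y^*)$ be the saddle point of $f_t$. For any $v\in\mathcal Y$, coupling and strong concavity give
$$f_t(x,v)-f_t(x,y^*)\le\beta\|x-x^*\|\|v-y^*\|-\frac\lambda2\|v-y^*\|^2\le\frac{\beta^2}{2\lambda}\|x-x^*\|^2 .$$
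Adding the symmetric inequality gives $g_t^*(z)\le\psi_t(z,u^*)+\frac{\beta^2}{2\lambda}\|z-u^*\|^2$. Now apply (1). ∎

### C.2 Proof for unknown variation

**Proof of Theorem 4.2.** Here $\lesssim$ hides factors polynomial in $d$ and $\Lambda$. We may assume $W\le T$.

*The base algorithm.* For $R\ge1$, choose as follows.

1. In case 1, use Algorithm 2 with $N=\lceil(T/R)^{1/3}\rceil$, and set $p=2/3$.
2. In case 2, use Algorithm 1 with $N=\lceil(T/R)^{1/2}\rceil$, and set $p=1/2$.
3. In case 3, use Algorithm 1 with $N=\lceil(T/R)^{1/4}\rceil$, and set $p=1/4$.

By (2), (3) and Theorem 4.1(b), the cumulative gap is $\lesssim R+W+(T/R)^pW$. In case 3 we used $\sqrt{TW/N^3}\le NW+T/N^4$. This bound holds on any subsequence of rounds, since passing to a subsequence does not increase the variation. It is $\lesssim R$ whenever
$$R\ge R^*:=T^{p/(1+p)}W^{1/(1+p)}.$$

*The tests.* Run epochs with $R=T^{1/3},2T^{1/3},4T^{1/3},\dots$, each with a fresh base algorithm. Put $\theta=R^2/T$. The parameter $\kappa\ge1$, with $\kappa\lesssim1$, is fixed below.

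After each base round $t$, draw $\gamma\in(0,\kappa R]$ and $U\in(0,1]$ independently and uniformly. If $\gamma\le1$, pause the base algorithm and audit $z_t$ repeatedly. Start at $\rho=\min\{1,\theta/(U\gamma)\}$ and double $\rho$ each time, capped at $1$. Resume as soon as an audit returns $\Gamma<\rho\gamma/(8\Lambda)$. If this does not happen even at $\rho=1$, raise an *alarm* and end the epoch.

A test lasts at most $H=3M\Lambda$ rounds. For the analysis, repeat $f_T$ so that the last test can finish. Let $G_t=g_t^*(z_t)$, and let $\eta_t$ be $\varepsilon_0$ plus the variation over rounds $t,\dots,t+H$. Both are determined before $\gamma$ and $U$ are drawn, and $\sum_t\eta_t\lesssim W$.

Let $\pi_t$ be the conditional probability of an alarm after round $t$. By Lemma C.1, an alarm requires $\gamma\le8\Lambda(G_t+\eta_t)$. Conversely, if $G_t\ge16\Lambda\eta_t$, an alarm is certain when $\gamma\in[G_t/2,G_t]$ and $U\le\theta/(8\Lambda\eta_t)$. Indeed, every radius used then has $\rho\gamma\ge8\Lambda\eta_t$. Thus
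$$\pi_t\le\frac{8\Lambda(G_t+\eta_t)}{\kappa R},\qquad\text{and}\qquad\pi_t\ge\frac{G_t}{2\kappa R}\min\Big\{1,\frac\theta{8\Lambda\eta_t}\Big\}\ \text{ if }G_t\ge16\Lambda\eta_t. \tag{6}$$

*Cost of the base rounds.* Condition on the history at the start of an epoch, and let sums range over its base rounds. There is at most one alarm, so $\mathbb E\sum_t\pi_t\le1$. Put $b=\theta+\sqrt{\theta W/R}$ and split the rounds into three groups.

- Rounds with $G_t<16\Lambda\eta_t$ contribute $\lesssim W$.
- Rounds with $\eta_t>b$ number $\lesssim W/b$, and each contributes at most $1$.
- The others contribute $\lesssim Rb/\theta$ in expectation, by (6).

Since $R/\theta=T/R\le T^{2/3}$, we obtain
$$\mathbb E\sum_tG_t\lesssim R+W+T^{1/3}\sqrt W. \tag{7}$$

*Cost of the tests.* A radius $\rho$ is doubled only if $\rho\gamma\le8\Lambda(G_t+\eta_t)$. So every radius used after round $t$ is at most
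$$\min\{1,\theta/(U\gamma)\}+\min\{1,16\Lambda(G_t+\eta_t)/\gamma\}.$$
Each test round has gap at most $G_t+\eta_t+\rho$. Also $\int_0^1\min\{1,c/s\}\,ds=O(\Lambda c)$ for $c\ge\varepsilon_0$. Integrating over $\gamma$ and $U$, the test after round $t$ has expected cost $\lesssim(G_t+\eta_t+\theta)/R$. As $T\theta/R=R$, the right side of (7) bounds the expected cost of the whole epoch.

*Summing over epochs.* If $R\ge R^*$, then $\sum_t(G_t+\eta_t)\le CR$ always holds, where $1\le C\lesssim1$ is known and independent of $\kappa$. Choose $\kappa=32\Lambda C$. By (6), such an epoch raises an alarm with probability at most $1/4$. Since $R$ only doubles, the expected costs of these epochs form a convergent geometric series.

There are $O(\Lambda)$ earlier epochs, and $W\le R^*$. The total expected gap is therefore $\lesssim R^*+T^{1/3}\sqrt W$, which gives all three bounds. ∎
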